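\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{cite}

\numberwithin{equation}{section}

\newtheorem{Thm}{Theorem}
\newtheorem{Pro}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Cor}{Corollary}[section]

\newcommand{\g}{\gamma}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\wij}{w_{i\to j}}

\title{\textsc{\Large A Simple Proof of Multiple Phase Transitions for Spiking Neurons on Homogeneous Trees of Large Degree}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-1.5cm}

\begin{abstract}
We study a system of neurons on the homogeneous tree of degree $d$, started from a single unit of potential. A neuron with positive potential spikes at rate 1, which resets it to 0 and gives a positive integer amount of potential to each neighbor. Each unit of potential leaks away at rate $\g$. Nascimento proved that the critical values of $\g$ for local and for global survival are different when $d>4w_1w_2+1$, where $w_1$ and $w_2$ are the largest amounts sent to a parent and to a child. We give an elementary proof of this theorem. It rests on one observation: the spikes are exactly the ends of the ``open'' walks in the tree, and the steps of any given walk are open independently. A geometric series and a one-line recursion then separate the two critical values. The same recursion shows that the local critical value is at least $\sqrt{d-1}-1$, so that for $d\geq 3$ its positivity needs no block construction. When all the amounts sent are equal, the argument gives two phase transitions for every $d\geq 6$, whatever their common value.
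\end{abstract}

\vspace{.3cm}
\noindent{\bf AMS 2010 Mathematics Subject Classification.} 60K35, 60G55, 92B99

\vspace{.3cm}
\noindent{\bf Key words and phrases:} spiking neurons, intermediate phase, trees, path counting

\section{Introduction}\label{SEC1}

This article is about the following model of neural activity. Each vertex of a homogeneous tree is a neuron, which holds a whole number of units of membrane potential. A neuron holding at least one unit spikes at rate 1. It then loses all its units, and each of its neighbors gains some. In addition, every unit leaks away at rate $\g$. The activity {\it survives globally} if it can go on forever, and {\it survives locally} if it can keep returning to a given neuron, in both cases with positive probability.

The model belongs to the family introduced by Galves and L\"ocherbach~\cite{GL}. For a variant on $\Z$, Ferrari et al.~\cite{FGGL} established a phase transition by duality and a contour argument. Nascimento~\cite{N} defined the present model and proved that, when the degree is large compared with the synaptic weights, the two kinds of survival have different critical values. The same phenomenon had been found for the contact process by Pemantle~\cite{P}.

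The proof in~\cite{N}, the only one we know of, uses three separate arguments. Upper bounds on the critical values come from a generator estimate for a weighted total potential, Gr\"onwall's lemma and the supermartingale convergence theorem. Global survival comes from two successive couplings, through a $\{0,1\}$-valued system, with a continuous-time branching process. Local survival for small $\g$ comes from a block construction and oriented percolation.

Our purpose is to replace these arguments by one. A spike erases all the potential of a neuron, so a unit can take part only in the first spike after its arrival. Consequently, each walk in the tree carries at most one chain of spikes, and the probability that it carries one is a product over its steps, even if the walk intersects itself. Summing this product over walks gives the upper bounds. Splitting walks at their first step gives the lower bounds. For $d\geq 3$ we need only basic properties of Poisson processes: there is no auxiliary process, coupling, differential inequality, martingale or block construction. Two improvements on~\cite{N} come as by-products. One is an explicit lower bound on the local critical value. The other is a condition on the degree that involves only ratios of weights.

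Several ingredients are borrowed. The plan of separating the critical values by explicit bounds is that of~\cite{P,N}. Paths in graphical representations go back to Harris~\cite{H}, and are used for the dual process in~\cite{FGGL}. Counting closed walks is the standard way to rule out local survival of branching random walks; see Pemantle and Stacey~\cite[Lemma~3.1]{PS} and Jiang et al.~\cite[Section~3]{J}. Following the activity only from parents to children is the idea behind the branching process in~\cite{N}, and our recursion is the usual one for Galton--Watson trees. Sending the activity down the tree and back is a familiar route to local survival for the contact process; see~\cite{LS,SS} and~\cite[Part~I, Section~4]{L}. What we add is the exact description of the spikes in Lemma~\ref{Lem}, which lets these ideas act directly on the neuron system.

Section~\ref{SEC2} defines the model and states the main result, Theorem~\ref{Thm1}, together with the bounds that imply it, Theorem~\ref{Thm2}. Section~\ref{SEC3} proves the bounds and ends with an application to large weights. The Appendix treats the positivity of the local critical value for $d=2$, which plays no part in Theorem~\ref{Thm1}.

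\section{The Model and Main Results}\label{SEC2}

Let $\T_d$ be the homogeneous tree of degree $d\geq 2$, with a distinguished neuron $o$. We arrange it in levels indexed by $\Z$. Every neuron, $o$ included, has one {\it parent} in the preceding level and $d-1$ {\it children} in the next. The parameters of the model are:
\begin{enumerate}[label={(\roman*)}]
\item a positive integer {\it weight} $\wij$ for each ordered pair of neighbors $i,j$, such that $\lambda:=\sup_i\sum_{j}\wij<\infty$;
\item a {\it leakage parameter} $\g\geq 0$.
\end{enumerate}
We write $w_1$ for the largest weight from a neuron to its parent, and $w_2$ for the largest weight from a neuron to one of its children.\footnote{Positivity of the weights is also assumed in~\cite{N}. It is stated in the abstract and introduction there and is used in the couplings, although the formal definition says only ``non-negative''. It cannot simply be dropped: if $o$ sends nothing, the activity dies out for every $\g$.}

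The Markov process $\xi_t$ assigns a potential $\xi_t(i)\in\{0,1,\ldots\}$ to each neuron $i$, which is called {\it active} if $\xi_t(i)\geq 1$. Initially $o$ has potential 1 and all other neurons have potential 0. There are two kinds of transition. An active neuron $i$ {\it spikes} at rate 1: its potential becomes 0, and that of each neighbor $j$ increases by $\wij$. The potential of $i$ also decreases by one at rate $\g\,\xi_t(i)$.

After $k\geq 1$ spikes at most $kd$ neurons are active, so the next spike comes at rate at most $kd$. Since $\sum_k 1/(kd)=\infty$, there is no explosion: almost surely, each bounded time interval contains finitely many spikes.

The critical values for local and global survival are
\begin{align*}
\g_l&=\sup\left\{\g:\p\left(\xi_t(o)\geq 1\text{ for arbitrarily large }t\right)>0\right\},\\
\g_g&=\sup\left\{\g:\p\left(\xi_t\not\equiv 0\text{ for all }t\geq 0\right)>0\right\}.
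\end{align*}
The following is the main theorem of~\cite{N}.

\begin{Thm}[Nascimento]\label{Thm1}
If $d>4w_1w_2+1$, then $\g_l<\g_g$.
\end{Thm}

We deduce it from the next result, which is~\cite[Theorem~2]{N} with the additional bound $\g_l\geq\sqrt{d-1}-1$.

\begin{Thm}\label{Thm2}
For every $d\geq 2$,
\begin{align}\label{local}
\sqrt{d-1}-1\leq \g_l\leq 2\sqrt{w_1w_2(d-1)}-1
\end{align}
and
\begin{align}\label{global}
d-2\leq \g_g\leq \lambda-1.
\end{align}
Moreover, $\g_l>0$.
\end{Thm}

\begin{proof}[Proof of Theorem~\ref{Thm1}]
If $d-1>4w_1w_2$, then $2\sqrt{w_1w_2(d-1)}<d-1$. Hence $\g_l<d-2\leq\g_g$.
\end{proof}

Only Lemma~\ref{Lem} and Propositions~\ref{Pup} and~\ref{Pglob} below are needed for this deduction.

\section{Counting Open Walks --- Proof of Theorem~\ref{Thm2}}\label{SEC3}

Set $q=1/(1+\g)$. The first transition is a spike of $o$ with probability $q>0$, and otherwise it ends all activity. We may therefore start the process with a spike of $o$ at time 0, without changing $\g_l$ or $\g_g$.

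We construct the process as follows. Each neuron has a clock, which {\it rings} at the points of a rate 1 Poisson process. The clock of $o$ also rings at time 0, for the initial spike. Every ring of $i$ carries, for each neighbor $j$, a {\it packet} of $\wij$ units addressed to $j$. Every unit has an exponential {\it lifetime} of rate $\g$ (infinite if $\g=0$). All clocks and lifetimes are independent. When the clock of an active neuron rings, the neuron spikes: its units are erased and the packets of that ring are delivered. Rings of inactive neurons have no effect. A delivered unit that is not erased disappears when its lifetime, counted from delivery, runs out. By lack of memory, the numbers of units at the neurons evolve as $\xi_t$.

A {\it walk} is a sequence $(x_0,\ldots,x_n)$, $n\geq 0$, in which $x_0=o$ and consecutive terms are neighbors. Repetitions are allowed. Given a walk, put
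\begin{align*}
t_0=0,\qquad t_k=\text{the time of the first ring of $x_k$ after $t_{k-1}$}.
\end{align*}
We say that the walk {\it ends} at $(x_n,t_n)$. Its $k$th step is {\it open} if the packet addressed to $x_k$ by the ring of $x_{k-1}$ at time $t_{k-1}$ contains a unit whose lifetime exceeds $t_k-t_{k-1}$. The walk is {\it open} if all its steps are.

Let $p(m)$ be the probability that at least one of $m$ independent lifetimes exceeds an independent exponential variable of rate 1. Then $p(1)=q$, so monotonicity and the union bound give
\begin{align}\label{step}
q\leq p(\wij)\leq q\,\wij.
\end{align}

\begin{Lem}\label{Lem}
\begin{enumerate}[label={\rm(\alph*)}]
\item Almost surely, for all $j$ and $t$, neuron $j$ spikes at time $t$ if and only if some open walk ends at $(j,t)$.
\item The walk $(x_0,\ldots,x_n)$ is open with probability $\prod_{k=1}^n p(w_{x_{k-1}\to x_k})$.
\end{enumerate}
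\end{Lem}

\begin{proof}
(a) Suppose that $x_{k-1}$ spikes at time $t_{k-1}$ and that step $k$ is open. The clock of $x_k$ is silent during $(t_{k-1},t_k)$, so one of the delivered units is still present when it rings, and $x_k$ spikes at time $t_k$. By induction, every $(x_k,t_k)$ on an open walk is a spike.

Conversely, let $j$ spike at time $t>0$, and pick a unit erased by this spike. It was delivered by a spike of a neighbor $i$ at some time $s<t$, and its lifetime exceeds $t-s$. A ring of $j$ in $(s,t)$ would have erased it, so $t$ is the first ring of $j$ after $s$. Thus an open walk ending at $(i,s)$ extends to an open walk ending at $(j,t)$. The claim follows by induction on the spikes in chronological order, starting from the walk of length 0.

(b) By the strong Markov property of the clocks, the gaps $t_k-t_{k-1}$ are independent exponential variables of rate 1. The $n$ steps use packets of $n$ different rings, which are selected by the clocks alone. These packets are therefore independent of each other and of the gaps.
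\end{proof}

The upper bounds follow by summing over walks.

\begin{Pro}\label{Pup}
$\g_g\leq\lambda-1$ and $\g_l\leq 2\sqrt{w_1w_2(d-1)}-1$.
\end{Pro}

\begin{proof}
By Lemma~\ref{Lem} and~\eqref{step}, the expected total number of spikes is at most $\sum_{n\geq 0}(q\lambda)^n$. This is finite if $\g>\lambda-1$. Then only finitely many units are ever delivered, almost surely, and the activity dies out.

Next, every spike of a neighbor of $o$ is the end of an open walk that one more step brings back to $o$. A walk from $o$ to $o$ makes $n$ steps to a parent and $n$ steps to a child, for some $n$. There are at most $\binom{2n}{n}(d-1)^n\leq 4^n(d-1)^n$ such walks. For each of them, the first $2n-1$ steps are open with probability at most $q^{2n-1}(w_1w_2)^n$. Hence the expected number of spikes of neighbors of $o$ is at most
\begin{align*}
\frac1q\sum_{n\geq 1}\left(4q^2w_1w_2(d-1)\right)^n.
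\end{align*}
This is finite if $\g>2\sqrt{w_1w_2(d-1)}-1$. Then, almost surely, $o$ receives finitely many units and is eventually inactive forever.
\end{proof}

For the lower bounds, call a walk $(x_0,\ldots,x_n)$ a {\it descent} of depth $n$ if each $x_k$ is a child of $x_{k-1}$. In that case, call $(x_0,\ldots,x_{n-1},x_n,x_{n-1},\ldots,x_0)$ a {\it round trip} of depth $n$. The function
\begin{align*}
f(x)=1-(1-qx)^{d-1}
\end{align*}
is increasing on $[0,1]$, with $f(0)=0$ and $f'(0)=q(d-1)$.

\begin{Pro}\label{Pglob}
The activity survives globally if $q(d-1)>1$. Hence $\g_g\geq d-2$ for $d\geq 3$.
\end{Pro}

\begin{proof}
Let $u_n$ be the infimum, over all choices of weights, of the probability that some descent of depth $n$ is open. Thus $u_0=1$. For a child $c$ of $o$, consider the walks made of the step from $o$ to $c$ followed by a descent of depth $n$ from $c$. Let $A_c$ be the event that one of them is open.

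Seen from the first ring of $c$, the clocks and packets within the subtree of $c$ form a fresh copy of the construction below $o$, possibly with other weights. So $\p(A_c)\geq qu_n$. The $d-1$ events $A_c$ involve disjoint sets of clocks and packets, so they are independent. Therefore
\begin{align*}
u_{n+1}\geq f(u_n).
\end{align*}
Since $f'(0)>1$, there is $a\in(0,1)$ with $f(a)\geq a$, and by induction $u_n\geq a$ for all $n$. With probability at least $a$ there are thus open descents of every depth, and hence infinitely many spikes. As there is no explosion, the activity then lasts forever.
\end{proof}

Theorem~\ref{Thm1} is now proved. Local survival costs one more factor $q$ in the recursion.

\begin{Pro}\label{Ploc}
The activity survives locally if $q^2(d-1)>1$. Hence $\g_l\geq\sqrt{d-1}-1>0$ for $d\geq 3$.
\end{Pro}

\begin{proof}
Define $u_n$ and $A_c$ as above, with round trips in place of descents. As before, some $A_c$ occurs with probability at least $f(u_n)$. On this event, choose the first open walk that witnesses it, in some fixed ordering of walks. It ends at a ring of a child of $o$. We have used neither the clock of $o$ after time 0 nor any packet addressed to $o$. So the final step back to $o$ is open with conditional probability at least $q$, and
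\begin{align*}
u_{n+1}\geq qf(u_n).
\end{align*}
Since $qf'(0)>1$, we again get $a>0$ with $u_n\geq a$ for all $n$. By Fatou's lemma, with probability at least $a$ there is an open round trip of depth $n$ for infinitely many $n$. Such a trip ends with a spike of $o$ that is preceded by at least $2n$ other spikes. As there is no explosion, $o$ is then active at arbitrarily large times.
\end{proof}

This proves Theorem~\ref{Thm2} for $d\geq 3$. For $d=2$, the lower bounds in~\eqref{local} and~\eqref{global} equal 0. Since $\g_l\leq\g_g$, it remains only to show that $\g_l>0$, which is Proposition~\ref{PZ}.

\paragraph{Application.}
Because the formula in Lemma~\ref{Lem}(b) is exact, large weights can be exploited in the lower bounds too. Let $w_0$ be the smallest of the weights $\wij$.

\begin{Cor}\label{Cor}
If $d>4w_1w_2/w_0^2+1$, then $\g_l<\g_g$. In particular, if all weights have the same value $m\geq 1$, then $\g_l<\g_g$ for every $d\geq 6$.
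\end{Cor}

For comparison, Theorem~\ref{Thm1} requires $d>4m^2+1$ in the second case.

\begin{proof}
We have $p(m)=\int_0^\infty\left(1-(1-e^{-\g t})^m\right)e^{-t}\,dt$. With $p(0)=0$, this is increasing and concave in $m$ in the weak sense. Putting $q_0=p(w_0)$, we get
\begin{align*}
q_0\leq p(\wij)\leq q_0\,\wij/w_0.
\end{align*}
Use this in place of~\eqref{step} in Propositions~\ref{Pup} and~\ref{Pglob}, taking the infimum in the latter over weights that are all at least $w_0$. There is then no local survival if $q_0<\alpha:=w_0/\bigl(2\sqrt{w_1w_2(d-1)}\bigr)$, and there is global survival if $q_0>\beta:=1/(d-1)$. The hypothesis gives $\beta<\alpha<1$. As $\g$ runs over $[0,\infty)$, $q_0$ decreases strictly and continuously from 1 towards 0. It therefore takes the values $\alpha$ and $\beta$ at points $\g'<\g''$, and $\g_l\leq\g'<\g''\leq\g_g$.
\end{proof}

\appendix
\section{Appendix}\label{AP1}

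On $\T_2=\Z$ there is no branching, and we compare with oriented percolation as in~\cite{N}. Blocks of two neurons are enough. The reason is that spikes cannot silence two adjacent neurons, a fact already used in~\cite[Section~5]{FGGL} and~\cite{N}.

We quote the following standard result, which combines Theorems~B24 and~B26 of~\cite{L} with Fatou's lemma (see also~\cite{D,LSS}). {\it There is $\varepsilon>0$ with the following property. Suppose that each site $(m,n)\in\Z^2$, with $n\geq 0$ and $m+n$ even, is good with probability at least $1-\varepsilon$. Suppose also that its state is independent of the joint state of all sites other than itself and $(m\pm2,n)$. Then, with positive probability, there are infinitely many $n$ for which a path of good sites with steps $(\pm1,1)$ joins $(0,0)$ to $(0,2n)$.}

\begin{Pro}\label{PZ}
If $d=2$, then $\g_l>0$.
\end{Pro}

\begin{proof}
Start with one unit at $o=0$. Keep the rate 1 clocks, but generate the leakage as in~\cite{N}, from independent rate $\g$ Poisson processes $N_{i,k}$, $k\geq 1$. A point of $N_{i,k}$ lowers the potential of $i$ by one if it is at least $k$. Leakage can then make $i$ inactive only at a point of $N_{i,1}$.

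Call the pair $P_m=\{m,m+1\}$ {\it live} if it contains an active neuron. No spike can kill a live pair, since a spike of one member activates the other. Moreover, if $P_m$ is live and the clock of one member rings, then the other member is active just afterwards.

Fix $T>0$. Call $(m,n)$ good if, during $(nT,(n+1)T]$, the clocks of $m$ and $m+1$ both ring and $N_{i,1}$ has no point for $m-1\leq i\leq m+2$. These events have the independence required above. Their probability is $(1-e^{-T})^2e^{-4\g T}$, which exceeds $1-\varepsilon$ if we take $T$ large and then $\g>0$ small.

Suppose that $P_m$ is live at time $nT$ and that $(m,n)$ is good. Then each of $m$ and $m+1$ is active at some moment of $(nT,(n+1)T]$, and so $P_{m-1}$ and $P_{m+1}$ are live at time $(n+1)T$. Since $P_0$ is live at time 0, a path of good sites from $(0,0)$ to $(0,2n)$ makes $o$ active at some time after $2nT$. The quoted result now gives local survival.
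\end{proof}

\end{document}
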